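\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\spn}{\operatorname{span}}

\title{On Integrality Gaps that Survive Polynomial-Size\\ Branch-and-Cut on Local Formulations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study whether branch-and-cut can reduce an integrality gap in polynomially many steps. The proofs we consider may branch on arbitrary split disjunctions and may add Gomory-Chv\'atal, split, $t$-branch split and $t$-dimensional lattice cuts for $t\le\log n$. There is no bound on coefficients or on rank. For every maximum constraint satisfaction problem with fixed domain and arity, we show that each integrality gap of the basic linear relaxation persists, up to an arbitrarily small constant loss, against all such proofs of size $n^{o(\sqrt{\log n})}$ for the standard 0-1 formulation. In particular, polynomial-size proofs do not improve on the factor $2$ for maximum cut. We prove the same for vertex cover. These results follow from one theorem on formulations whose variables are functions of bounded neighborhoods in a sparse graph of bounded degree. Some restriction on the formulation is necessary: with a variable for every pair of vertices, polynomial-size proofs reach the semidefinite bound for maximum cut, up to an additive error of $1$.
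\end{abstract}

\section{Introduction}

A branch-and-cut algorithm bounds the value of an integer program by adding cutting planes to a linear relaxation and by branching. The most studied measure of the work involved is rank, the number of rounds needed when all cuts from a family are added in each round. Linear lower bounds on rank are known for Gomory-Chv\'atal (GC) cuts on satisfiability problems \cite{BGH}. Dash and Dubey \cite{DD} proved such bounds for split cuts \cite{CKS}, $t$-branch split cuts and $t$-dimensional lattice cuts on Tseitin polytopes. Their main tool is a \emph{rounding property}: a point survives one round of cuts if its roundings on a few coordinates are feasible.

Dash and Dubey also observed that split rank can be exponentially larger than the depth of a branch-and-bound proof. Indeed, their polytopes have branch-and-bound proofs \cite{BFI} and GC proofs \cite{DT} of quasi-polynomial size. A rank bound therefore says little about the total number of steps.

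This matters most for integrality gaps. The gap $2$ for maximum cut and for vertex cover is known to survive many rounds of the Lov\'asz-Schrijver, Sherali-Adams and GC procedures \cite{STT,CMM,ST}, and there are related results for all constraint satisfaction problems \cite{GT}. Small extended formulations do not close these gaps either \cite{CLRS,KMR,BFPS}. None of this excludes a polynomial-size branch-and-cut proof, whose cuts may have high rank and may be chosen for one objective function. Lower bounds on size are known for polytopes with exponentially many facets \cite{DT,DDM}, and through monotone circuits for certain infeasible systems \cite{Pud,Das,FPPR,HP,FGI,GP}. We know of no published size bound for general branch-and-cut that gives a constant-factor gap for maximum cut or vertex cover.

In this work we prove such bounds, with the best possible gap, for vertex cover and for every constraint satisfaction problem with fixed domain and arity. Here are two examples. For every $\delta>0$ there are graphs of bounded degree on $n$ vertices with the following properties.
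\begin{itemize}
\item No cut contains more than a fraction $\frac12+\delta$ of the edges. A branch-and-cut proof from the standard formulation that no cut contains a fraction $1-\delta$ has size $n^{\Omega(\sqrt{\log n})}$.
\item No stable set has more than $\delta n$ vertices. A branch-and-cut proof from the standard formulation that no stable set has $(\frac12-\delta)n$ vertices has size $n^{\Omega(\sqrt{\log n})}$.
\end{itemize}
The proofs may use arbitrary coefficients, and their cuts may use the bound on the objective. The formulation may contain all valid inequalities on $n^{1/3}$ vertices, as well as extra integer variables for functions of neighborhoods of constant radius. In the first example the semidefinite relaxation certifies a bound of $0.57+O(\delta)$ \cite{GW}, so polynomial-size branch-and-cut cannot match it on these formulations. Our lower bounds are superpolynomial but not exponential, and they do not cover dense knapsack cuts.

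The argument starts from a randomized rounding property. It allows us to round many coordinates at once while almost preserving any given list of linear functions. We then move a fractional point down the proof tree. At each stage we prepare many possible moves in almost orthogonal directions. By Bessel's inequality, each branching inequality is endangered by only a constant number of these moves. Some move therefore discards almost all remaining leaves, while our freedom of movement shrinks by only a constant factor outside a few directions. From time to time we replace these few directions by equations with integer solutions.

Several ingredients are borrowed. Random erasures and long induced paths were used for gap constructions in \cite{ABLT,CMM}, and our instances are random lifts of a fixed instance, as in \cite{GT}. The simulation of cuts by branching follows \cite{BFI,BCDJ}. Separating the largest coefficients of a linear function from the rest is standard for threshold functions \cite{Ser}, and freezing directions is familiar from discrepancy theory \cite{LM}.

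Section \ref{sec:prelim} contains the definitions, the main theorem and its consequences. In Section \ref{sec:round} we establish the rounding property, and in Section \ref{sec:proof} we prove the main theorem.

\section{Preliminaries}\label{sec:prelim}

Logarithms have base $2$, $\|\cdot\|$ is the Euclidean norm, and $\pi x$ denotes an inner product.

\begin{definition}
A \emph{branch-and-bound proof} for a polyhedron $P$ is a rooted binary tree. The two edges below an inner node carry inequalities $\pi x\le\pi_0$ and $\pi x\ge\pi_0+1$, where $\pi$ and $\pi_0$ are integral. For each leaf, no point of $P$ satisfies all inequalities on its path.

A \emph{branch-and-cut proof with $t$-dimensional lattice cuts} may also have nodes with one child. Let $P'$ be the set of points of $P$ that satisfy the inequalities on the path to such a node. The edge below it carries a rational inequality valid for $\{x\in P':\pi^1x,\dots,\pi^tx\in\Z\}$, for some integral $\pi^1,\dots,\pi^t$. The \emph{size} of a proof is its number of nodes.
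\end{definition}

Such a proof shows that $P$ has no integer point. Lattice cuts include GC, split and $t$-branch split cuts; see \cite{DD}. By a proof that an objective function is less than $c$, we mean a proof for the relaxation together with the inequality stating that the objective is at least $c$.

\begin{lemma}\label{lem:sim}
If a polytope has a branch-and-cut proof of size $N$ with $t$-dimensional lattice cuts, then it has a branch-and-bound proof of size $(2t)^{O(t)}N$.
\end{lemma}
\begin{proof}
Scale a cut $ax\le a_0$ to have integer coefficients, and branch on it. The image of $P'\cap\{ax\ge a_0+1\}$ under $(\pi^1,\dots,\pi^t)$ is a polytope in $\R^t$ without integer points. By the flatness theorem \cite{KL}, it has width $O(t^2)$ in some nonzero integral direction. Branching into the integral slices and using induction on the dimension gives a proof of size $(2t)^{O(t)}$ for this side.
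\end{proof}

For $t\le\log n$ the loss is $n^{O(\log\log n)}$, so it suffices to study branch-and-bound proofs.

Let $G=(V,E)$ be a graph on $n$ vertices, let $\Sigma$ be a finite set of at least two labels with $0\in\Sigma$, and let $\ell\ge1$ be an integer.

\begin{definition}
A \emph{monomial} is an assignment of nonzero labels to a nonempty set of vertices with pairwise distances at most $\ell$. Let $\M$ be the set of monomials. For $\sigma\in\Sigma^V$, the vector $x^\sigma\in\{0,1\}^\M$ indicates the monomials that agree with $\sigma$. A point $x\in\R^\M$ is \emph{$k$-realizable} if, for every set $I$ of at most $k$ vertices, there is a random labeling $\sigma$ with $x_M=\E x^\sigma_M$ for all monomials $M$ inside $I$.
\end{definition}

For an affine function $f$ on $\R^\M$ we write $f(\sigma)=f(x^\sigma)$. Every integer-valued function of the labels on a set of diameter at most $\ell$ has this form, with integer coefficients. A \emph{local formulation} is an integer program whose variables are such functions. Its variables are thus given by an integral affine map from $\R^\M$. A branch-and-bound proof pulls back under this map to a proof of the same size.

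\begin{definition}
The graph $G$ is \emph{$b$-sparse} if its girth is at least $b\log n$, and every subgraph with $k\le\sqrt n$ vertices has at most $(1+\frac1{b\log n})k$ edges.
\end{definition}

A system of \emph{edge marginals} $\mu$ consists of distributions $\mu_v$ on $\Sigma$ for $v\in V$, and distributions $\mu_{uv}$ on $\Sigma^2$ with marginals $\mu_u,\mu_v$ for $uv\in E$. It defines a random labeling of any subtree of $G$: draw the label of a root $v$ from $\mu_v$, and draw each other label from the edge distribution conditioned on the label of the parent. The resulting distribution does not depend on the root. When the girth is large, the shortest paths between the vertices of a monomial $M$ form a tree $B(M)$. We let $x^\mu_M$ be the probability that the random labeling of $B(M)$ agrees with $M$.

\begin{thm}\label{thm:main}
Fix $\Sigma,\ell,D$ and $b,\delta>0$. There is $c_0>0$ such that the following holds for all large $n$. Let $G$ be a $b$-sparse graph on $n$ vertices with maximum degree at most $D$, and let $\mu$ be a system of edge marginals. Suppose that a polyhedron $P\subseteq\R^\M$ contains every $n^{0.45}$-realizable point $x$ with $\|x-x^\mu\|_1\le\delta n$. Then every branch-and-bound proof for $P$ has at least $n^{c_0\sqrt{\log n}}$ leaves.
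\end{thm}

We obtain suitable graphs from the following standard estimate.

\begin{lemma}\label{lem:random}
Consider a random graph on $n$ vertices in which any $j$ given edges are all present with probability at most $(C/n)^j$. For every $\delta>0$ there are $b,D>0$, depending only on $C$ and $\delta$, with the following property. For large $n$, with probability at least $1/2$, deleting at most $\delta n$ edges gives a $b$-sparse graph of maximum degree at most $D$.
\end{lemma}
\begin{proof}
Let $k\le\sqrt n$ and $j=\lfloor k/(b\log n)\rfloor+1$. The expected number of subgraphs with $k$ vertices and $k+j$ edges is at most
\[\binom nk\binom{k^2}{k+j}(C/n)^{k+j}\le2^{O(k)}n^{-j/2}\le2^{-k}n^{-1/4}\]
if $b$ is small. For small $b$, the expected number of cycles shorter than $b\log n$ is $o(n)$. The expected number of edges at vertices of degree more than $D$ is at most $C^2n/D$. Delete these edges and one edge of each short cycle, and apply Markov's inequality.
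\end{proof}

Fix a finite set of predicates of arity at most $k$ over $\{0,\dots,q-1\}$. An instance of the corresponding \emph{constraint satisfaction problem} is a list of constraints, each applying a predicate to distinct variables. The value of an assignment is the fraction of satisfied constraints. The \emph{basic relaxation} has a probability vector $y_v$ on the values of each variable $v$, and a probability vector $y_C$ on the assignments to each constraint $C$. It requires the marginals of $y_C$ to be the vectors $y_v$, and maximizes the average probability that a constraint is satisfied. The \emph{standard formulation} requires all entries of these vectors to be integers.

In the next three corollaries, a proof means a branch-and-cut proof with $t$-dimensional lattice cuts for some $t\le\log n$.

\begin{cor}\label{cor:csp}
Suppose that some instance has optimum at most $s$ and basic relaxation value at least $c$. For every $\delta>0$ and all large $n$, there is an instance with $\Theta(n)$ variables and constraints and optimum at most $s+\delta$, such that every proof from the standard formulation that the optimum is less than $c-\delta$ has size $n^{\Omega(\sqrt{\log n})}$. This remains true if we add all inequalities that hold for every assignment and involve at most $n^{1/3}$ variables of the instance.
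\end{cor}
\begin{proof}
Make $n$ copies of each variable of the given instance. Draw $C_0n$ constraints independently, each by choosing a random original constraint and a random copy of each of its variables. A fixed assignment satisfies such a constraint with probability at most $s$. For a large constant $C_0$, Hoeffding's inequality and a union bound show that the optimum is at most $s+\delta/2$ with probability $1-o(1)$. Copying an optimal solution $y^*$ of the original relaxation gives a solution of value at least $c-\delta/4$, also with probability $1-o(1)$. Apply Lemma \ref{lem:random} to the incidence graph of variables and constraints. Discard the constraints that lose an edge, keeping their vertices as isolated vertices. We can make the discarded fraction small enough to change both values by at most $\delta/4$.

Let $G$ be the resulting graph, $\Sigma=\{0,\dots,q-1\}^k$ and $\ell=2$. Pad values and assignments with zeros to obtain labels. Then $y^*$ defines edge marginals $\mu$: a constraint has a label drawn from $y^*_C$, and an adjacent variable has the value given by that label. Reading the value of a variable from the first entry of its label makes the standard formulation local. The corresponding affine map sends $x^\mu$ to the copied solution. It sends $|V|^{0.45}$-realizable points to points that satisfy the basic relaxation and the added inequalities. The number of satisfied constraints is an affine function on $\R^\M$ with bounded coefficients. So the objective is at least $c-\delta$ whenever $\|x-x^\mu\|_1\le\delta'|V|$, for a small constant $\delta'$. Now apply Theorem \ref{thm:main} and Lemma \ref{lem:sim}.
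\end{proof}

For maximum cut, a large complete graph has relaxation value $1$ and optimum close to $1/2$.

\begin{cor}\label{cor:cut}
For every $\delta>0$ there are graphs of bounded degree on $n\to\infty$ vertices whose maximum cut has at most $(\frac12+\delta)|E|$ edges, and for which every proof from the standard formulation that it has fewer than $(1-\delta)|E|$ edges has size $n^{\Omega(\sqrt{\log n})}$.
\end{cor}

\begin{cor}\label{cor:stable}
For every $\delta>0$ there are graphs of bounded degree on $n\to\infty$ vertices with no stable set larger than $\delta n$, for which every proof for
\[\Big\{y\in[0,1]^V:\ y_u+y_v\le1\ \ \forall uv\in E,\ \ \sum_vy_v\ge(\tfrac12-\delta)n\Big\}\]
has size $n^{\Omega(\sqrt{\log n})}$. This remains true if we add all valid inequalities for the stable set polytope with at most $n^{1/3}$ nonzero coefficients.
\end{cor}
\begin{proof}
For a large constant $C$, the random graph with edge probability $C/n$ has no stable set larger than $\delta n/2$, with probability $1-o(1)$. Apply Lemma \ref{lem:random} with $\delta/2$. Each deleted edge raises the stability number by at most one. Let $\Sigma=\{0,1\}$ and $\ell=2$, and let $\mu_{uv}$ be uniform on $\{01,10\}$. The variables $y_v=\sigma_v\prod_{u:uv\in E}(1-\sigma_u)$ describe a stable set for every $\sigma$, and each has value $1/2$ at $x^\mu$. We conclude as in Corollary \ref{cor:csp}.
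\end{proof}

Complementing the variables gives a gap arbitrarily close to $2$ for vertex cover. The same proofs apply if further local variables are added, with $\ell$ any larger constant.

We close this section with a simple observation showing that locality cannot be dropped. Let $\mathcal Q$ be the polytope with variables $x_i=X_{ii}$ and $X_{ij}=X_{ji}$ for all pairs of vertices, defined by $\max\{0,x_i+x_j-1\}\le X_{ij}\le\min\{x_i,x_j\}$. Let $\mathrm{sdp}(G)$ be the value of the semidefinite relaxation in \cite{GW}.

\begin{prop}
For every graph $G$, there is a polynomial-size branch-and-bound proof from $\mathcal Q$ that every cut has fewer than $\mathrm{sdp}(G)+1$ edges.
\end{prop}
\begin{proof}
Let $q_a$ be the linearization of $(\sum_ia_i(2x_i-1))^2$. For integral $a$, we first give a proof of size $O(n\|a\|_1+n)$ for $\mathcal Q\cap\{q_a\le-1\}$. Enumerate the integer values $k$ of $ax$. For each $j$ in turn, branch according to whether $\sum_ia_iX_{ij}-kx_j$ is at most $-1$, at least $1$, or zero. One branching on $x_j$ closes each of the first two cases. When all these expressions are zero, $q_a=(2k-\sum_ia_i)^2\ge0$.

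By semidefinite duality, $\mathrm{sdp}(G)$ minus the cut function equals $\sum_{k=1}^nq_{a^k}$ for real vectors with $\|a^k\|\le n$. Rounding their entries to multiples of $n^{-6}$ changes this sum by less than $1$ on $\mathcal Q$. Scale the rounded vectors to be integral, and derive $q_a\ge0$ for each of them in turn.
\end{proof}

\section{A randomized rounding property}\label{sec:round}

From now on we work under the hypotheses of Theorem \ref{thm:main}. We fix a small constant $\eps>0$. Implicit constants may depend on $\Sigma,\ell,D,b$ and $\eps$, and $n$ is large. Each vertex lies in $O(1)$ monomials. Put
\[w=2^{\lceil\sqrt{\log n}\rceil},\qquad d=\lceil(\log n)^{2/3}\rceil,\qquad L=\lceil(\log n)^{3/4}\rceil,\qquad\kappa=\frac{\eps}{2|\Sigma|}.\]
A set $T\subseteq V$ is \emph{closed} if it contains every path of length at most $L$ with both ends in $T$. Every set lies in a smallest closed set, its \emph{closure}.

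\begin{lemma}\label{lem:ears}
(a) The closure of a set $I$ with $|I|=O(n^{0.45})$ has at most $3L|I|$ vertices.

(b) Let $T$ be closed, and let $H$ be a subgraph with at most $\sqrt n$ vertices. Suppose that $H$ has vertices outside $T$ and that they all have degree at least $2$ in $H$. Then $H$ has a path with $2d$ edges whose inner vertices lie outside $T$ and have degree $2$ in $H$.
\end{lemma}
\begin{proof}
(a) Repeatedly add a path of length at most $L$ that has its ends in the current set and at least one inner vertex, with all inner vertices outside the set. Each addition raises the number of edges minus the number of vertices by at least one. After $2|I|$ additions, this difference would be at least $|I|$ on at most $3L|I|$ vertices. This contradicts sparsity.

(b) Let $k$ be the number of vertices of $H$ outside $T$. Continue each edge of $H$ leaving $T$ to a non-backtracking walk of length $\lfloor L/3\rfloor$. As $T$ is closed and the girth is large, these walks do not return to $T$ and are disjoint outside $T$. So at most $4k/L$ edges leave $T$. By sparsity, the sum of $\deg_H(v)-2$ over the $k$ vertices is at most $5k/L$. Those of degree at least $3$ therefore have total degree at most $15k/L$. The others number at least $k/2$, and they induce cycles and at most $10k/L$ paths. One of these components has at least $L/20>2d$ vertices.
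\end{proof}

We next attach a point to a closed set $T$ with \emph{hidden labels} $\eta\in\Sigma^T$, where $\mu_v(\eta_v)>0$. To \emph{broadcast} along a rooted tree, erase each edge independently with probability $\eps$. If the edge from a vertex $v$ to its parent $u$ is erased, draw the label of $v$ from $\mu_v$. Otherwise draw it from $\mu_{uv}$ conditioned on the label of $u$.

Let $M$ be a monomial and $B=B(M)$. Each component of $B\setminus T$ within distance $d$ of $T$ has a unique path of length at most $d$ to $T$. Let $B^+$ be $B$ together with these paths. Label each such component by broadcasting from the end of its path in $T$. If $B$ is farther than $d$ from $T$, broadcast from any $v\in B$ with a label drawn from $\mu_v$. Vertices of $T$ keep their hidden labels. Finally, replace each label independently by a uniform one with probability $\eps$. Let $c^\eta_M$ be the probability that the result agrees with $M$.

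\begin{lemma}\label{lem:hidden}
Let $T\subseteq T'$ be closed sets with $|T'|\le n^{0.46}$. Any hidden labels $\eta$ on $T$ have a random extension $\eta'$ to $T'$ such that
\[|\E c^{\eta'}_M-c^\eta_M|\le\theta:=(1-\eps)^{d/2}\qquad\text{for all }M\in\M.\]
The extension is determined by independent random variables attached to vertices and edges, and $\eta'_v$ depends only on those within distance $4d$ of $v$.
\end{lemma}
\begin{proof}
Let $H$ be the subgraph induced by the vertices within distance $2d$ of $T'$, without the edges inside $T$. It has at most $\sqrt n$ vertices. Its part outside $T'$ consists of trees, each attached to $T'$ by one edge. We remove all vertices outside $T$, beginning with these trees, leaf by leaf. Afterwards we remove a vertex of degree at most $1$ whenever possible. Otherwise we remove the inner vertices of a path from Lemma \ref{lem:ears}(b), which we call an \emph{ear}.

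Erase each edge independently with probability $\eps$. A vertex removed with degree $1$ takes its remaining neighbor as its parent. In each ear select the first erased edge, or the last edge if none is erased. Each inner vertex of the ear takes as its parent its neighbor in the direction away from the selected edge. This defines a forest in which all vertices of $T$ are roots. Draw the label of each other root $v$ from $\mu_v$, and broadcast using the chosen erasures and an independent seed at each vertex. Call the labels $\tilde\eta$.

The \emph{chain} of a vertex follows parents for as long as the edges are not erased. A vertex is \emph{deep} if its chain has at least $d$ edges. A chain has a choice of direction only when it enters an ear, and one of the two directions has at least $d$ edges. So there are at most $d+1$ possibilities for its first $d$ edges, and a vertex is deep with probability at most $(d+1)(1-\eps)^d$. For $v\in T'$, put $\eta'_v=\tilde\eta_v$ if $v$ is not deep, and otherwise draw $\eta'_v$ from $\mu_v$. This has the required locality.

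Fix $M$ and let $B=B(M)$. If $B$ is farther than $d$ from $T'$, then $c^{\eta'}_M=c^\eta_M$. Otherwise $c^{\eta'}_M$ depends on $O(1)$ labels, so we may replace $\eta'$ by $\tilde\eta|_{T'}$ with error $O(d(1-\eps)^d)$. Outside $T'$, the labels $\tilde\eta$ are broadcast from $T'$. It therefore remains to compare the distribution of $\tilde\eta$ on $B$ with the broadcast on $B^+$, where $B^+$ is defined from $T$.

Use the same erasures in both. With probability $1-O(d(1-\eps)^d)$, no vertex of $B$ is deep and every unerased edge of $B^+\cap H$ is in the forest. Condition on such erasures. Two vertices of $B$ in one component of the unerased forest are joined there by a path shorter than $2d$. By the girth bound, this is their path in $B$. Likewise, a chain from $B$ that reaches $T$ lies in $B^+$. So the two processes connect the vertices of $B$ to each other and to $T$ by the same paths, and they give the same distribution on $B$.
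\end{proof}

We need some more notation. Let $\alpha$ be a partial labeling. A vertex is \emph{free} if $\alpha$ does not assign it, and a monomial is free if all its vertices are. Substituting $\alpha$ turns each monomial into $0$, $1$ or a free monomial. Let $F_\alpha$ be the affine space of points whose coordinates obey these substitutions. Let $X_\alpha$ be its direction space and $p_\alpha$ the orthogonal projection onto $X_\alpha$. A vector in $X_\alpha$ vanishes on some coordinates and is constant on classes of $O(1)$ of the other coordinates. Thus $p_\alpha$ averages over these classes and sets the remaining coordinates to zero.

A \emph{family of sites} $\mathcal S$ is a set of at most $n^{0.2}$ partial labelings with disjoint domains, each inside a ball of radius $\ell$. We put
\[\Psi_{\mathcal S}(\alpha)=\sum_{S\in\mathcal S\text{ consistent with }\alpha}\kappa^{\,\text{number of free vertices of }S}.\]

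\begin{prop}\label{prop:round}
There are a constant $\eps_0>0$ and a collection of \emph{states}, each with a partial labeling $\alpha$ and a point $x\in F_\alpha$. In the initial state $\alpha$ is empty. The following hold as long as at most $w^3$ moves are made and at most $n^{0.4}$ vertices are assigned.
\begin{enumerate}
\item[(a)] The point $x$ lies in $P$ and is $n^{0.45}$-realizable. On any set of at most $n^{0.45}$ vertices, it is realized by a random extension of $\alpha$ that agrees with at least $\Psi_{\mathcal S}(\alpha)$ sites in expectation, for every family $\mathcal S$ inside that set.
\item[(b)] \emph{(Rounding.)} Let $h\in X_\alpha$ with $\|h\|_\infty\le\eps_0$. Let $I$ be a set of free vertices that contains all those within distance $\ell$ of a monomial $M$ with $|h_M|>n^{-0.05}$. There is a random move that extends $\alpha$ to $\alpha'$ by assigning $I$, and leads to a point $x+h+\Delta$. For each fixed vector $a$ and family $\mathcal S$, with probability at least $1-\exp(-n^{0.01})$,
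\[|a\Delta|\le n^{0.01}\|a\|\qquad\text{and}\qquad\Psi_{\mathcal S}(\alpha')\ge\Psi_{\mathcal S}(\alpha)-n^{0.11}.\]
\item[(c)] \emph{(Overwriting.)} There is a move that gives prescribed labels to any set of vertices, free or not. It changes only coordinates of monomials that meet this set.
\item[(d)] \emph{(Shifting.)} If $y\in X_\alpha$ and $\|y\|_\infty\le n^{-0.05}$, there is a move that keeps $\alpha$ and leads to $x+y$.
\end{enumerate}
\end{prop}
\begin{proof}
A state consists of $\alpha$, a closed set $T$ with hidden labels $\eta$, and a number $\gamma_M$ for each free monomial. Its point is the element of $F_\alpha$ given on free monomials by
\begin{equation}\label{eq:state}
x_M=\sum_{M'\subseteq M}\gamma_{M'}\,c^\eta_{M\setminus M'},\qquad\gamma_\emptyset=c^\eta_\emptyset=1.
\end{equation}
Initially $T$ is empty and all $\gamma_M$ are zero. The system (\ref{eq:state}) is triangular with unit diagonal. We can therefore add $y\in X_\alpha$ to $x$ by changing each $\gamma_M$ by $O(\max_{M'\subseteq M}|y_{M'}|)$. This defines (d). For (c), we change $\alpha$ and forget $\gamma_M$ when $M$ is no longer free.

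The move (b) has two parts. First let $T'$ be the closure of $T$ together with all vertices within distance $\ell$ of $I$. By Lemma \ref{lem:ears}(a), applied to all neighborhoods added so far, $|T'|\le n^{0.46}$. Draw $\eta'$ from Lemma \ref{lem:hidden}. Before doing so, adjust $\gamma$ so that (\ref{eq:state}), with $\E c^{\eta'}$ in place of $c^\eta$, gives $x+h$. This changes $\gamma_M$ by $O(\theta+\max_{M'\subseteq M}|h_{M'}|)$, and the new point has mean exactly $x+h$.

Next assign the vertices $v\in I$ one at a time. Let $q_a=(1-\eps)\mathbf 1[\eta'_v=a]+\eps/|\Sigma|\ge2\kappa$. Call $M$ \emph{near} if it is empty or free, does not contain $v$, and lies within distance $\ell$ of $v$. For near $M$ and $a\ne0$, write $Ma$ for the monomial obtained by giving $v$ the label $a$. Put $\gamma_{M0}=-\sum_{a\ne0}\gamma_{Ma}$. Give $v$ the label $a$ with probability $q'_a=q_a+\gamma_{\emptyset a}$, and for each near $M$ replace $\gamma_M$ by
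\begin{equation}\label{eq:update}
(q_a\gamma_M+\gamma_{Ma})/q'_a.
\end{equation}
Each $\gamma_M$ keeps its mean, and hence so does $x_M$ for free $M$ not containing $v$. All vertices of a near monomial lie in $T'$, so $c^{\eta'}_{Ma}=q_ac^{\eta'}_M$. The mean of the new coordinate $x_{Ma}$ is therefore
\[\sum_{M'\subseteq M}(q_a\gamma_{M'}+\gamma_{M'a})\,c^{\eta'}_{M\setminus M'},\]
which is its old value. Thus the point is a martingale.

We must check that $q'_a\ge\kappa$. Suppose this has held so far. Each $\gamma_M$ undergoes (\ref{eq:update}) only $O(1)$ times in the whole history. Downward induction on $|M|$ shows that $|\gamma_M|$ is at most a constant times the largest total adjustment ever made to a monomial containing $M$. An adjustment is $O(\theta+n^{-0.05})$, unless all vertices of its monomial are assigned in the same move, in which case it is $O(\eps_0)$. Since $w^3(\theta+n^{-0.05})=o(1)$, we have $|\gamma_M|=o(1)$ between moves and $|\gamma_M|=O(\eps_0)$ during a move. So $q'_a\ge\kappa$ if $\eps_0$ is small.

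In the first part of (b), each independent variable affects $D^{O(d)}=n^{o(1)}$ coordinates, and each coordinate is affected by $n^{o(1)}$ variables. In the second part, each assignment changes $O(1)$ coordinates, and each coordinate changes $O(1)$ times. All changes are bounded. So $a\Delta$ is a sum of martingale differences whose bounds have squares summing to $n^{o(1)}\|a\|^2$. Also, $q'_a\ge\kappa$ makes $\Psi_{\mathcal S}$ a submartingale. It can change at $O(n^{0.2})$ assignments, by at most $1$ each time. Azuma's inequality gives both estimates in (b).

For (a), apply the construction in (b) with $h=0$ to the free vertices of the given set. It produces a random labeling with the right means, in which each label has conditional probability at least $\kappa$. This proves the claims on realizability. All but $o(n)$ monomials are free and far from $T$. For these, $|x_M-x^\mu_M|\le C\eps+o(1)$, where $C$ does not depend on $\eps$. All coordinates lie in $[0,1]$. So $\|x-x^\mu\|_1\le\delta n$ if $\eps$ is small, and then $x\in P$.
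\end{proof}

\section{Superpolynomial lower bound on size}\label{sec:proof}

Suppose that $P$ has a branch-and-bound proof with fewer than $n^{c_0\sqrt{\log n}}$ leaves. We will reach a state whose point satisfies all inequalities on the path to some leaf. Put
\[\zeta=n^{-0.15},\qquad\nu=n^{0.06},\]
and let $Q$ be a constant integer divisible by all possible sizes of the classes defining the spaces $X_\alpha$. The limits on the numbers of moves and assigned vertices are checked at the end of the section.

Along with the state we maintain two objects. The first is a matrix $A$ of \emph{frozen rows}, along which we move only short distances. Each row has norm at most $1$, and its entries on monomials that have a free vertex are at most $\zeta$ in absolute value. The second is an integer matrix $\Lambda$, for which we keep $\Lambda x$ fixed. We write $\spn\Lambda$ for its row space and put $W_\alpha=X_\alpha\cap\ker\Lambda$.

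\begin{definition}
The matrix $\Lambda$ is \emph{$K$-stable} at a state $(\alpha_0,x)$ if $\dim p_{\alpha_0}(\spn\Lambda)\le w^2$, and the following hold for every $\alpha$ that extends $\alpha_0$ by at most $K$ vertices.
\begin{enumerate}
\item[(S1)] $\|p_\alpha u\|_\infty\le\zeta\|p_\alpha u\|$ and $\|p_\alpha u\|\ge\frac12\|p_{\alpha_0}u\|$ for all $u\in\spn\Lambda$.
\item[(S2)] There is an integer point $y\in F_\alpha$ with $\Lambda y=\Lambda x$.
\item[(S3)] The projection of an integer vector onto $W_\alpha$ is zero or has norm at least $1/(4Q)$.
\end{enumerate}
\end{definition}

The empty matrix is $K$-stable for every $K$. We will always remain within the range of extensions in which the current $\Lambda$ satisfies (S1)--(S3).

\begin{lemma}\label{lem:step}
Let $h\in W_\alpha$ with $\|h\|\le n^{0.1}$ and $\|h\|_\infty\le\eps_0$. Let $\beta$ be a labeling of some free vertices that meets at most $n^{0.2}$ monomials, and let $I$ be a set of free vertices. Fix a list of at most $n^{\log n}$ vectors $a$ and families $\mathcal S$. In three moves we can reach a state $(\alpha',x')$ with the following properties. The labeling $\alpha'$ extends $\alpha$ and $\beta$, and assigns $I$ and $O(n^{0.3})$ further vertices. We have $\Lambda x'=\Lambda x$ and
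\[x'=x+h+e+z,\]
where $e$ is supported on the monomials meeting $\beta$, $\|e\|_\infty\le1$ and $\|Ae\|_\infty\le\nu$. For all $a$ and $\mathcal S$ in the list,
\[|az|\le\nu\|a\|,\qquad\Psi_{\mathcal S}(\alpha')\ge\Psi_{\mathcal S}(\alpha)-|\{S\in\mathcal S:S\text{ meets }\beta\}|-\nu^2.\]
\end{lemma}
\begin{proof}
At most $n^{0.3}$ entries of $h$ exceed $n^{-0.05}$ in absolute value. Enlarge $I$ as required in Proposition \ref{prop:round}(b), and round. By a union bound, some outcome satisfies the estimates there for the whole list and for an orthonormal basis of $p_\alpha(\spn\Lambda)$. Then overwrite with $\beta$, and let $e$ be the resulting change. As $\|e\|_1\le n^{0.2}$, we have $\|Ae\|_\infty\le\zeta n^{0.2}\le\nu$.

The vectors $\Delta$ and $e$ lie in $X_\alpha$. For $u\in\spn\Lambda$, (S1) gives
\[|u(h+\Delta+e)|\le(wn^{0.01}+\zeta n^{0.2})\|p_\alpha u\|\le4n^{0.05}\|p_{\alpha'}u\|.\]
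Hence there is $y\in p_{\alpha'}(\spn\Lambda)$ with $\Lambda(h+\Delta+e+y)=0$ and $\|y\|\le4n^{0.05}$. By (S1), $\|y\|_\infty\le n^{-0.05}$. Shift by $y$ and put $z=\Delta+y$.
\end{proof}

We call this a \emph{step}. To \emph{pin} $I$ is to make a step with $h=0$ and $\beta$ empty. To \emph{freeze} a vector $a$ with $\|a\|\le1$, we append it to $A$ and pin the free vertices of the at most $n^{0.3}$ monomials with $|a_M|>\zeta$.

\begin{definition}
Let $f$ be an affine function. A \emph{certificate} for $f\le0$ at a state $(\alpha,x)$ is a function
\[\varphi(\alpha',x')=g_0+gx'+\xi Ax'-\lambda\Psi_{\mathcal S}(\alpha'),\qquad\lambda\ge0,\]
such that $f(x')\le\varphi(\alpha',x')$ at every state with $\alpha'\supseteq\alpha$ and $\Lambda x'=\Lambda x$. It has \emph{margin} $(R,\tau)$, where $R,\tau\ge0$, if
\[\varphi(\alpha,x)+\lambda R^2+R\|g\|+\tau\|\xi\|_1\le0.\]
A step \emph{costs} it $(R',\tau')$ if the step increases $\varphi$ by at most $\lambda R'^2+R'\|g\|+\tau'\|\xi\|_1$.
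\end{definition}

After such a step, with $R'\le R$ and $\tau'\le\tau$, the certificate has margin $(R-R',\tau-\tau')$. When a row is appended to $A$, we extend $\xi$ by a zero. The list in Lemma \ref{lem:step} will always contain the rows of $A$, and the vectors $g$ and families $\mathcal S$ of all current certificates. Pinning and freezing therefore cost $(\nu,\nu)$.

The next lemma says that every inequality can either be certified or be violated with room to spare. It is the reason why the size of the coefficients plays no role.

\begin{lemma}\label{lem:dich}
There is a constant $\Gamma\ge1$ with the following property. Let $f$ be affine, $\Gamma\nu\le\rho\le n^{0.1}$ and $\tau_1,\tau_2\ge0$. Then at least one of the following holds.
\begin{enumerate}
\item[(a)] The inequality $f\le0$ has a certificate with margin $(\rho/\Gamma,\tau_1)$ and at most $\rho^2$ sites.
\item[(b)] There is a step with $\|h\|\le\rho$, $\|Ah\|_\infty\le\tau_1+\tau_2+2\nu$, $I=\emptyset$, and $\beta$ meeting at most $\rho^2$ monomials, which leads to a state with $f(x')>0$. There, $-f\le0$ has a certificate with margin $(\rho/\Gamma,\tau_2)$ that has $\lambda=0$ and agrees with $-f$ on $x'+W_{\alpha'}$.
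\end{enumerate}
The step in (b) costs every current certificate $(3\rho,\tau_1+\tau_2+4\nu)$.
\end{lemma}
\begin{proof}
Put $\tau_0=\tau_1+\tau_2+2\nu$. Let $h$ maximize $f(x+h)$ subject to
\[h\in W_\alpha,\qquad\|h\|\le\rho,\qquad\|h\|_\infty\le\eps_0,\qquad\|Ah\|_\infty\le\tau_0.\]
By the optimality conditions, the linear part of $f$ agrees on $W_\alpha$ with $r+s+\xi A$, where
\[rh=\rho\|r\|,\qquad sh=\eps_0\|s\|_1,\qquad\xi Ah=\tau_0\|\xi\|_1.\]
As $h$ is constant on each class, we can move the coefficients of $s$ to free monomials without affecting these equations. Let $s_1\ge s_2\ge\cdots$ be their absolute values, followed by zeros.

We choose constants in the order $\delta_1,C_1,C_2,\Gamma$, with $\delta_1$ small and the others large. Let $i=\lfloor\rho^2/C_2\rfloor$. There is $j$ with $i\le j\le C_1i$ and
\begin{equation}\label{eq:index}
js_{j+1}\le\delta_1\Big(is_i+\sum_{k>j}s_k\Big).
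\end{equation}
Otherwise $s_{j+1}>\delta_1is_i/j$ throughout this range. For large $C_1$, summing gives $\sum_{k>i}s_k\ge is_i/\delta_1$, and then (\ref{eq:index}) holds for $j=i$. Write $s=s'+s''$, where $s'$ contains the $j$ largest coefficients. Let $s^*$ be the maximum of $s'(\sigma)$ over all labelings, and let $\beta$ be a maximizing labeling of the vertices that occur in $s'$.

We next construct the sites. If $s_i=0$, take no sites and $\lambda=0$. Otherwise let $v$ be a vertex in one of the $i$ largest monomials. The coefficient of that monomial is an alternating sum of $O(1)$ values of $s'$, which can be paired so that the labelings in a pair differ only at $v$. Thus in some labeling, changing $v$ increases $s'$ by at least $\lambda$, where $\lambda$ is a small constant times $s_i$. The increase depends only on the labels of the free vertices within distance $\ell$ of $v$. These labels form a site. Choose between $\Omega(i)$ and $i$ such vertices with pairwise distances greater than $2\ell$, and let $\mathcal S$ consist of their sites. The increases at different sites add up, so a labeling that agrees with $k$ sites has $s'(\sigma)\le s^*-\lambda k$. By Proposition \ref{prop:round}(a), every state with $\alpha'\supseteq\alpha$ satisfies
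\begin{equation}\label{eq:head}
s'x'\le s^*-\lambda\Psi_{\mathcal S}(\alpha').
\end{equation}
Note also that $\lambda\Psi_{\mathcal S}(\alpha)=\Omega(is_i)$.

Put $g=r+s''$ and $B=\rho\|r\|+\eps_0\|s''\|_1+\lambda\Psi_{\mathcal S}(\alpha)$. The labeling $\beta$ meets $O(j)$ monomials, which is at most $\rho^2/400$ for large $C_2$. So the vector $e$ in a step with $\beta$ satisfies, by (\ref{eq:index}),
\[|ge|\le\rho\|r\|/20+O(js_{j+1})\le B/10.\]
We have $s_i=O(B/\rho^2)$ and $\|s''\|^2\le s_i\|s''\|_1$. Hence $\lambda=O(B/\rho^2)$ and $\|g\|=O(B/\rho)$. For large $\Gamma$,
\[\lambda(\rho/\Gamma)^2+(\rho/\Gamma)\|g\|\le B/10,\qquad\text{and in particular}\qquad\nu\|g\|\le B/10.\]

Let $f^*=f(x)-s'x+s^*$. By (\ref{eq:head}), the function
\[\varphi(\alpha',x')=f^*+(g+\xi A)(x'-x)-\lambda\Psi_{\mathcal S}(\alpha')\]
is a certificate for $f\le0$. If $f^*-\lambda\Psi_{\mathcal S}(\alpha)+B/10+\tau_1\|\xi\|_1\le0$, then (a) holds. Otherwise make the step with $h$ and $\beta$, adding $g$ to the list. The function $s'$ equals $s^*$ on $F_{\alpha'}$. So $f(y)=f^*+(g+\xi A)(y-x)$ for all $y\in x'+W_{\alpha'}$, and
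\[f(x')\ge f^*+\big(B-\lambda\Psi_{\mathcal S}(\alpha)\big)+\tau_0\|\xi\|_1-B/5-2\nu\|\xi\|_1>\tfrac7{10}B+\tau_2\|\xi\|_1.\]
This gives (b). The cost follows from Lemma \ref{lem:step}, since $\|e\|\le\rho$ and $\beta$ meets at most $\rho^2$ sites of any family.
\end{proof}

We now turn to the proof tree. We replace the two inequalities below each node by their \emph{relaxed} versions $\pi x\le\pi_0+\frac12$ and $\pi x\ge\pi_0+\frac12$. At some nodes we keep a certificate for one of these, and we call the corresponding edge \emph{certified}. A leaf is \emph{live} if its path uses the certified edge at each of its nodes that has one. There is always a live leaf. If there is only one, then its whole path is certified.

\begin{lemma}\label{lem:event}
Suppose that there are $N$ live leaves and that all certificates have margin $(R,\tau)$, where $n^{0.08}\le\tau\le R/w^3$ and $R\le n^{0.1}$. Then we can reach a state with at most $\max\{1,N/\sqrt w\}$ live leaves, in which all certificates have margin $(R/(20\Gamma),\tau/w^4)$. This takes $O(w)$ steps, each assigning $O(n^{0.3})$ vertices, and adds at most $2w$ rows to $A$.
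\end{lemma}
\begin{proof}
Let $N(v)$ be the number of live leaves below $v$ at the start. At a node with no certified edge, name the children so that $N(v_1)\ge N(v_2)$. The node is \emph{balanced} if $N(v_2)>N/w$, and \emph{unbalanced} otherwise.

\emph{First phase.} We walk from the root to a leaf. We follow certified edges where they exist, and we go to $v_1$ at unbalanced nodes. The walk meets at most $w$ balanced nodes. Put $\tau(v)=\frac\tau2(N(v)/N)^2$. We ensure that on arrival at $v$, the second component of every margin is at least $\tau(v)$.

At a balanced node, apply Lemma \ref{lem:dich} to the relaxed inequality leading to $v_1$, with $\rho=R/w^2$ and $\tau_k=\tau(v_k)+\nu$ for $k=1,2$. In case (a) we certify the edge to $v_1$ and follow it. In case (b) we make the step, certify the edge to $v_2$ and follow it. Let $v_k$ be the chosen child. In one further step, freeze the vector $g/\|g\|$ of the new certificate, if $g\ne0$, and pin all vertices of its sites. Its term $\Psi_{\mathcal S}$ is now constant, and $gx'$ can be made part of $\xi Ax'$. As $\rho/\Gamma-\nu\ge\tau$, the rewritten certificate has margin $(R,\tau(v_k))$.

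For the other certificates, the second component drops by $\nu$ in case (a), and by $\tau(v_1)+\tau(v_2)+7\nu$ in case (b). It remains at least $\tau(v_k)$, because
\[\tau(v)\ge\tau(v_1)+3\tau(v_2)\qquad\text{and}\qquad\tau(v_2)\ge\tau/(2w^2)\ge7\nu.\]
The first component drops by at most $4R/w$ during the whole walk. At the end, all certificates have margin $(R/2,\tau/(2w^2))$. The only uncertified edges on the walk leave unbalanced nodes. We call them \emph{open}.

\emph{Second phase.} Now put $\rho=R/10$ and $\tau'=\tau/w^4$. We perform rounds $k=1,\dots,w$. In round $k$, go through the open edges that still have no certificate, in order from the root. Apply Lemma \ref{lem:dich} to each, with $\tau_1=3(w-k+1)\tau'$ and $\tau_2=\tau'$. As long as case (a) occurs, keep the certificate and continue. If all open edges become certified, we stop. There is then one live leaf, and the margins are sufficient, since the steps made in this phase cost at most $(w\nu,w\nu)$ in total.

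Otherwise case (b) occurs first at some node $u_k$. We record its step, with data $h_k,\beta_k,e_k$ and the resulting state, as \emph{option $k$}, but we do not make this step. Instead, in one step, we freeze $h_k/\rho$ and pin the vertices of $\beta_k$. Then the next round begins.

Suppose that all $w$ options have been recorded. The labelings $\beta_k$ have disjoint domains. For $j<k$, the vector $h_j/\rho$ is a row of $A$ in round $k$, so $|h_jh_k|\le4w\tau'\rho\le\rho^2/w$. The Gram matrix of $h_1,\dots,h_w$ therefore has norm at most $2\rho^2$. Each monomial meets $O(1)$ of the $\beta_k$, and $\|e_k\|\le\rho$. Hence every vector $g$ satisfies
\begin{equation}\label{eq:bessel}
\sum_{k=1}^w\big((gh_k)^2+(ge_k)^2\big)=O(\rho^2\|g\|^2).
\end{equation}
Say that option $k$ \emph{spoils} the certificate of an open edge above $u_k$ if that certificate was created in round $k$, or if $|gh_k|+|ge_k|>\rho\|g\|/(4\Gamma)$, or if $\beta_k$ meets more than $(\rho/(4\Gamma))^2$ of its sites. There are at most $\rho^2$ sites, and each meets $O(1)$ of the $\beta_k$. Together with (\ref{eq:bessel}), this shows that each certificate is spoiled by $O(1)$ options.

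Give the open edge at $v$ the weight $N(v_2)$. These weights sum to at most $N$. So some option $k$ spoils edges of total weight $O(N/w)$. We return to round $k$, take this option, and discard the spoiled certificates. The edge from $u_k$ to its smaller child is now certified. Every live leaf branches off the walk at $u_k$ or at a spoiled edge. So there are $O(N/w)\le N/\sqrt w$ live leaves.

It remains to check the margins. The new certificate at $u_k$ has margin $(\rho/\Gamma,\tau')$. An unspoiled certificate of an open edge was created before round $k$, with a value of $\tau_1$ larger by at least $3\tau'$. It retains margin at least
\[\big(\rho/\Gamma-\rho/(4\Gamma)-(w+1)\nu,\ \ 2\tau'-(w+4)\nu\big).\]
The certificates present before the second phase pay at most $(3\rho+w\nu,5w\tau')$. In all cases the margin $(R/(20\Gamma),\tau')$ remains.
\end{proof}

Lemma \ref{lem:event} reduces $R$ by only a constant factor, but it uses up $\tau$ quickly. We restore $\tau$ by turning the frozen rows into integral equations.

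To control this process we use a potential. Let $X$ be a space $X_\alpha$, possibly with some further coordinates required to vanish. Let $p_X$ be the projection onto $X$, and let $U=p_X(\spn\Lambda)$. Define
\[\Phi(\Lambda,X)=\dim U+\log\det\big(Q\,(U\cap p_X\Z^\M)\big).\]
The lattice here consists of integer vectors, so its determinant is at least $1$ and $\Phi\ge\dim U$. Appending a row $\pi$ to $\Lambda$ has no effect if $p_X\pi\in U$. Otherwise it adds at most $1+\log(Q\operatorname{dist}(p_X\pi,U))$ to $\Phi$.

Passing to a smaller space $X'$ of the same kind does not increase $\Phi$. Indeed, the part of the lattice in the kernel of $p_{X'}$ has determinant at least $1$. So the projected lattice has no larger determinant, and it is a full-rank sublattice of the new lattice. The same argument shows that $\Phi$ drops by at least $0.1$ if this sublattice is proper, or if $\|p_{X'}u\|<0.9\|u\|$ for some $u\in U$.

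\begin{lemma}\label{lem:stable}
Suppose that $\Lambda$ was $K$-stable at an earlier state, where $K\ge n^{0.35}$, and that at most $K/2$ vertices have been assigned since. Suppose that all certificates have margin $(R,\tau)$ with $n^{0.08}\le\tau\le R\le n^{0.1}$. Let $A$ have $k$ rows, and assume $\Phi(\Lambda,X_\alpha)+k\log n=o(w^2)$. Then in $O(w^2)$ moves we can reach a state at which an enlarged matrix $\Lambda'$ is $(K/w^3)$-stable, $A$ is empty, and all certificates have margin $(R/2,\tau')$ for every $\tau'$. The potential increases by $O(k\log n)$ at most.
\end{lemma}
\begin{proof}
Form $\Lambda'$ by appending to $\Lambda$ the rows of $n^2A$, rounded to integers. This raises $\Phi$ by $O(k\log n)$ at most. Until the end of the proof, our steps preserve only $\Lambda x$.

Write $X=X_\alpha$ and $U=p_X(\spn\Lambda')$. For $J\subseteq\M$, let $X_J$ consist of the vectors of $X$ that vanish on $J$, and let $p_J$ be the projection onto $X_J$. We want the following for all $J$ with $|J|\le CK/w^3$, where $C$ is a large constant.
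\begin{enumerate}
\item[(i)] $\|p_Ju\|\ge0.9\|u\|$ for all $u\in U$.
\item[(ii)] If $\pi\in\Z^\M$ and $\operatorname{dist}(p_J\pi,p_JU)<1/(4Q)$, then $p_J\pi\in p_J(U\cap p_X\Z^\M)$.
\end{enumerate}
If either fails for some $J$, pin all free vertices of the monomials in $J$. If (ii) fails with a positive distance, also append $\pi$ to $\Lambda'$. The new space $X_\alpha$ lies in $X_J$, so in each case $\Phi$ drops by at least $0.1$. After at most $w^2$ repetitions, (i) and (ii) hold.

From now on, $X$ and $U$ refer to this moment. As $\dim U\le w^2$, at most $4w^2/\zeta^2$ coordinates $M$ have $|u_M|>\frac\zeta2\|u\|$ for some $u\in U$. Pin their free vertices, and call the resulting labeling $\alpha_0$. In all we have assigned $O(K/w)$ vertices, so we are still within the range of $\Lambda$.

Let $\alpha$ extend $\alpha_0$ by at most $K/w^3$ vertices. Let $J$ consist of the monomials within distance $\ell$ of a vertex assigned since $X$ was fixed. Then $|J|\le CK/w^3$ and $X_J\subseteq X_\alpha\subseteq X$. For $u\in U$, (i) gives $\|p_\alpha u\|\ge0.9\|u\|$. The nonzero entries of $p_\alpha u$ are averages of entries of $u$ of size at most $\frac\zeta2\|u\|$. This proves (S1) for $\Lambda'$.

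For (S3), suppose that the projection of $\pi\in\Z^\M$ onto $W'=X_\alpha\cap U^\perp$ has norm less than $1/(4Q)$. As $X_J\cap U^\perp\subseteq W'$, condition (ii) applies. It gives an integer vector $\pi'$ with $p_X\pi'\in U$ and $p_J\pi'=p_J\pi$. The vector $a=p_\alpha(\pi-\pi')$ has the same projection onto $W'$ as $\pi$, and is orthogonal to $X_J$. For $u\in U$, (i) gives
\[|a\,p_\alpha u|=|a(u-p_Ju)|\le\tfrac12\|a\|\,\|p_\alpha u\|.\]
So the projection of $a$ onto $W'$ has norm at least $\|a\|/2$. Since $Qa$ is integral, we must have $a=0$.

We next make one shift, which does not depend on $\alpha$. Let $W=X_{\alpha_0}\cap\ker\Lambda$, and let $Z$ be the projection of $\spn\Lambda'$ onto $W$. The dual of the lattice $p_Z(W\cap\Z^\M)$ is $Z\cap p_W\Z^\M$. Its nonzero vectors have norm at least $1/(4Q)$, by (S3) for $\Lambda$. Banaszczyk's theorem \cite{Ban} states that the covering radius of a lattice times the minimum norm of its dual is at most half the dimension. The covering radius is therefore at most $2Qw^2$. By (S2) for $\Lambda$, the space $x+W$ contains integer points. So it contains an integer point $y_0$ for which $y=p_Z(y_0-x)$ has norm at most $2Qw^2$. We have $y\in Z\subseteq p_{\alpha_0}U$, so (S1) for $\Lambda'$ allows us to shift by $y$. After the shift, $\Lambda'x=\Lambda'y_0$.

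For (S2), take $\alpha$ and $J$ as above, and any integer point $y_1\in F_\alpha$. We seek $h\in X_J\cap\Z^\M$ with $uh=u(y_0-y_1)$ for all $u\in U$. By the integer Farkas lemma \cite[Corollary 4.1a]{Sch}, it exists provided that $u(y_0-y_1)$ is an integer for every $u\in U$ with $p_Ju\in p_J\Z^\M$. By (i) and (ii), each such $u$ lies in $p_X\Z^\M$. As $y_0-y_1$ is an integer vector in $X$, the condition holds. The point $y_1+h$ gives (S2).

The moves so far cost at most $(\tau/2,\tau/2)$. Each row of $A$ is within distance $1/n$ of $\spn\Lambda'$. Once $\Lambda'x$ is fixed, we can therefore replace $\xi Ax'$ in a certificate by a constant plus a linear function of norm at most $\|\xi\|_1/n$. Add this function to $g$. As $R/n\le\tau$, the certificate keeps the margin $R/2$, and it no longer involves $A$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Start in the initial state, with $A$ and $\Lambda$ empty, no certificates, $R=n^{0.1}$ and $K=n^{0.39}$. A \emph{stage} sets $\tau=R/w^3$, applies Lemma \ref{lem:event} exactly $m=\lfloor\sqrt{\log n}/1000\rfloor$ times, and then applies Lemma \ref{lem:stable}. We perform $m'=\lfloor c_1\sqrt{\log n}\rfloor$ stages, where $c_1$ is a small constant.

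We check the hypotheses. A stage divides $R$ by $2(20\Gamma)^m$ and $K$ by $w^3$. So $R\ge n^{0.09}$ and $K\ge n^{0.35}$ throughout, if $c_1$ is small. Within a stage, $\tau\ge Rw^{-3-4m}\ge n^{0.08}$. The applications of Lemma \ref{lem:event} in one stage assign $n^{0.3+o(1)}\le K/2$ vertices. In total $O(w\log n)$ rows are frozen, so the potential is always $O(w\log^2n)=o(w^2)$. We make at most $w^3$ moves and assign at most $n^{0.4}$ vertices, with room for one more step.

We have $w^{mm'/2}=n^{\Omega(\sqrt{\log n})}$. If $c_0$ is small, only one leaf is live at the end. Every edge on its path has a certificate with $R\ge n^{0.09}$, and $A$ is empty.

We claim that the final point $x$ satisfies the original inequality on each of these edges. Write this inequality as $f\le0$, where $f$ has integer coefficients. The certificate we hold is for $f-\frac12\le0$. Apply Lemma \ref{lem:dich} to $f$ with $\rho=n^{0.07}$. In case (a) we get $f(x)\le0$, as claimed.

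Suppose that case (b) holds. Its step costs less than the margin, so $0<f(x')\le\frac12$. Let $a$ be the projection of the linear part of $f$ onto $W_{\alpha'}$. If $a=0$, then $f$ is constant on $x'+W_{\alpha'}$. This space contains an integer point by (S2), so $f(x')$ is an integer, a contradiction. If $a\ne0$, then $\|a\|\ge1/(4Q)$ by (S3). The new certificate agrees with $-f$ on $x'+W_{\alpha'}$, so its vector $g$ has $\|g\|\ge\|a\|$. Its margin gives $f(x')\ge\rho/(4Q\Gamma)>\frac12$, again a contradiction.

Thus $x$ satisfies every inequality on the path to a leaf. By Proposition \ref{prop:round}(a) we also have $x\in P$. This contradicts the definition of a branch-and-bound proof.
\end{proof}

\end{document}
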